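# Structural Resolution Computes More at Infinity than SLD-Resolution: a Characterisation, and a Complexity Gap for Plain Horn Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural resolution (S-resolution) keeps all clauses matching a goal in one rewriting tree, and applies each unifier to the whole tree. A branch outside the proof can therefore build part of the answer. We ask what such branches contribute to infinite computations. For observationally productive programs, we characterise the atoms that S-derivations compute at infinity. We read their control condition as fairness, which changes nothing for programs without facts. These atoms lie in the greatest complete Herbrand model but, contrary to a claim of Komendantskaya, Johann and Schmidt, need not be SLD-computable at infinity.

The difference works in favour of S-resolution. Call a productive program *plain* if its clause heads are linear and every argument in a clause body is a variable of the head. For plain programs whose predicates have arity at most $k$, with $k\ge2$ fixed, deciding whether a rational atom is computable at infinity is PSPACE-complete for S-resolution and $\Sigma^1_1$-complete for SLD-resolution. For plain programs with unary predicates and a given query, the two problems are PSPACE-complete and Ackermann-complete, respectively.

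## 1. Introduction

### 1.1 Two Ways to Compute an Infinite Term

A non-terminating derivation of a logic program may still compute something, namely the limit of its partial answers.

**Example 1.1.** Let $Q_1$ be the program

0. $\mathtt{fs(f(X))\gets fs(X)}$
1. $\mathtt{gs(g(Y))\gets gs(Y)}$

The query $\mathtt{fs(X)}$ has partial answers $\mathtt{fs(f(X'))},\ \mathtt{fs(f(f(X'')))},\dots$, which converge to $\mathtt{fs(f^\omega)}$.

An infinite ground atom that arises in this way from a fair SLD-derivation is *SLD-computable at infinity* [van Emden and Nait Abdallah 1985; Lloyd 1987]. The set of these atoms for a program $P$ is written $C_P$.

S-resolution [Johann et al. 2015] organises the computation differently. It first unfolds the query by term matching, using every clause that matches, and obtains a *rewriting tree*. A *tree transition* then unifies one atom of the tree with a clause head, applies the unifier to the tree, and resumes matching. A program is *observationally productive* if its rewriting trees are finite.

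For such programs, Komendantskaya, Johann and Schmidt [2015], henceforth KJS, define the set $\widehat{S_P}$ of atoms that are *S-computable at infinity*. In their Section 4.2 they assert that $C_P=\widehat{S_P}$, and they derive the coinductive soundness of S-resolution from this equation.

### 1.2 The Other Branches

An SLD-derivation commits to one clause for each goal. A rewriting tree retains the alternatives, and a transition may take place in any of them.

**Example 1.2.** The program $Q_2$ adds two clauses to $Q_1$:

2. $\mathtt{either(X,Y)\gets fs(X)}$
3. $\mathtt{either(X,Y)\gets gs(Y)}$

An SLD-derivation for $\mathtt{either(X,Y)}$ builds one argument and leaves the other alone. The rewriting tree for this query contains both $\mathtt{fs(X)}$ and $\mathtt{gs(Y)}$. Transitions that alternate between the two branches compute $\mathtt{either(f^\omega,g^\omega)}$.

As we verify in Example 3.4, this refutes the equation $C_P=\widehat{S_P}$. One could restore the equation by forbidding transitions outside the proof. We ask instead what they achieve.

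*Question: What do the alternative branches of rewriting trees add to computations at infinity? Do they make these computations harder or easier to analyse?*

### 1.3 A Gap in Favour of Structural Resolution

Write $C_P(q)$ and $S_P(q)$ for the atoms computed at infinity from a given query $q$. For observationally productive programs, we prove the following.

- In an SLD-computation, a single proof must build the whole answer. In an S-computation, a proof must exist, but any consistent collection of branches containing it may build the answer. It follows that S-computations are sound, and that the equation of KJS holds for non-overlapping programs.
- If heads are linear and there are no existential variables, each $t\in S_P(q)$ has a canonical S-derivation, which is computable from $t$. An atom in $C_P$ may have no computable SLD-derivation, even if it is rational and $P$ is plain.
- For plain programs $P$ and rational atoms $t$, the membership problems have the following complexity.

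| | unary predicates | arity at most $k$, for fixed $k\ge2$ |
|---|---|---|
| $t\in S_P(q)$ | PSPACE-complete | PSPACE-complete |
| $t\in\widehat{S_P}$ | PSPACE-complete | PSPACE-complete |
| $t\in C_P(q)$ | Ackermann-complete | $\Sigma^1_1$-complete |
| $t\in C_P$ | semi-decidable | $\Sigma^1_1$-complete |

The $\Sigma^1_1$ bounds hold for one fixed rational atom. So no refinement of loop detection can be both sound and complete for SLD-computations at infinity, even on rational atoms of plain programs. For S-computations on the same class there is a decision procedure. KJS hoped that S-resolution would simplify reasoning about computations at infinity. On this class it does, and it can do so only because their equation fails.

### 1.4 Paper overview

Section 2 recalls S-resolution in a form suited to limits. Section 3 characterises S-computations at infinity. Section 4 gives the decision procedure, and Section 5 determines the complexity of the SLD problems. Section 6 discusses related work.

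## 2. Preliminaries

### 2.1 Terms, Programs, and Models

Signatures are finite and contain a constant. Terms and atoms are finite or infinite trees, and their *positions* are words of positive integers. The subterm of $t$ at position $w$ is $t|_w$. A sequence of terms *converges* to $t$ if, for every $n$, almost all its members agree with $t$ down to depth $n$. The ground terms form a compact space under this notion of convergence.

A term is *linear* if no variable occurs in it twice. It is *rational* if it has finitely many distinct subterms. Algorithms receive a rational term as the finite graph of these subterms.

Clauses are finite, and a *query* is a finite atom. A *fact* is a clause with an empty body. An *existential variable* of a clause occurs in its body but not in its head. A program is *non-overlapping* if the heads of distinct clauses, renamed apart, never unify. The *greatest complete Herbrand model* $M^\omega_P$ is the largest set of ground atoms in which every atom is the head of a ground clause instance whose body lies in the set.

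A *rewriting step* replaces a finite instance of a clause head by the corresponding instance of the body, with fresh existential variables. A program is *observationally productive* if it admits no infinite sequence of rewriting steps. **All programs below are assumed to be observationally productive.** In decision problems, this is a promise about the input.

An infinite SLD-derivation is *fair* if every atom in it is eventually selected. An infinite ground atom $t$ belongs to $C_P(q)$ if the instances of $q$ along some fair infinite SLD-derivation converge to $t$. We put $C_P=\bigcup_qC_P(q)$.

### 2.2 Rewriting Trees as Regions

Fix $P$ and $q$. Their *and-or tree* has an and-node labelled $q$ at its root. Every and-node has one or-child for each clause of $P$, carrying a fresh copy of that clause. Every or-node has one and-child for each body atom of its copy. No substitutions are applied. For an or-node $u$, let $A_u$ be the label of its parent and $H_u$ the head of its clause.

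**Definition 2.1.** A *region* is a set $R$ of or-nodes closed under taking or-ancestors. Its *goals* are the root and the children of its members. Its equations are $E(R)=\{A_u=H_u\mid u\in R\}$.

- $R$ is a *skeleton* if it contains exactly one child of each of its goals.
- $R$ is *solvable* if the equations of each finite subregion $R'$ have a unifier in finite terms. We write $\sigma_{R'}$ for an idempotent most general unifier (mgu).
- A solvable region $R$ *produces* a ground atom $t$ if, for every position $w$ of $t$, there is a finite subregion $R'$ such that $\sigma_{R'}(q)$ and $t$ have the same symbol at $w$.

Enlarging $R'$ only instantiates $\sigma_{R'}(q)$. So $R$ produces $t$ exactly when $\sigma_{R_n}(q)$ converges to $t$ for one, and then every, increasing sequence of finite regions with union $R$. If $R$ produces $t$, so does every solvable region containing $R$.

Let $R$ be finite and solvable, and let $u\notin R$ be a child of a goal of $R$. Then $R\cup\{u\}$ is solvable exactly when $\sigma_R(A_u)$ unifies with $H_u$, and its mgu is obtained by composition. In that case we call $u$ *internal* if $\sigma_R(A_u)$ is an instance of $H_u$, and *external* otherwise.

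Adding an internal node is a rewriting step, and binds only variables of $H_u$. Let $\mathrm{sat}(R)$ be the result of adding internal nodes until none is left. It is finite, by observational productivity and König's lemma.

**Lemma 2.2.** *If $R\subseteq R'$ are finite and solvable, then $\mathrm{sat}(R)\subseteq\mathrm{sat}(R')$.*

*Proof.* Suppose $u$ is internal for a subregion of $\mathrm{sat}(R')$. If $u$ were outside $\mathrm{sat}(R')$, it would be internal for $\mathrm{sat}(R')$, since instances of $H_u$ remain so under substitution. Hence $u\in\mathrm{sat}(R')$. Apply this in turn to the nodes added to $R$. ∎

The case $R=R'$ shows that the order of additions is irrelevant.

In this notation, the definitions of KJS read as follows. The initial rewriting tree has the clause nodes $R_0=\mathrm{sat}(\emptyset)$. The labels of a tree with clause nodes $R$ are obtained by applying $\sigma_R$. The remaining children of its goals are its *or-node variables*, and the external ones are called *open*. The transition at an open node $u$ is
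$$R\ \to\ \mathrm{sat}(R\cup\{u\}).$$
Any open node may be chosen. An *S-derivation* is a sequence $R_0\to R_1\to\cdots$ of transitions, and its partial answers are the atoms $\sigma_{R_n}(q)$.

### 2.3 S-Computations at Infinity

**Definition 2.3.** An infinite ground atom $t$ belongs to $S_P(q)$ if there is an infinite S-derivation $R_0\to R_1\to\cdots$ for $q$ such that

1. $\sigma_{R_n}(q)$ converges to $t$, and
2. $\bigcup_nR_n$ contains an infinite skeleton.

We put $\widehat{S_P}=\bigcup_qS_P(q)$.

Condition 2 says that some infinite proof is developed fairly. KJS express their control condition through *rewriting subtrees*, which keep the root, one child of each retained and-node, and all children of each retained clause node. They mark predicates as inductive or coinductive, and take the union over all markings. Their commentary adds that inductive subderivations must succeed and coinductive nodes must really be expanded. Altogether they require:

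> (K) Infinitely many trees of the derivation have rewriting subtrees $T'_1,T'_2,\dots$, each with at least one variable leaf. Every variable leaf of $T'_j$ is open and coinductive, and has a proper descendant that is a variable leaf of some later $T'_m$.

**Lemma 2.4.** *Condition (K) implies condition 2. If $P$ has no facts, then condition 2 implies (K) with all predicates marked coinductive.*

*Proof.* Assume (K), and let $U$ be the region formed by all or-nodes of the $T'_j$. Each member of $U$ is a clause node of some $T'_m$. So $U\subseteq\bigcup_nR_n$, and every goal of $U$ has a child in $U$. The region $U$ is infinite, so it has an infinite branch. Choose one child in $U$ for each goal reached from the root, following that branch where possible. The result is an infinite skeleton.

Conversely, let $\Pi\subseteq\bigcup_nR_n$ be an infinite skeleton. Let $T'_n$ be the rewriting subtree of $R_n$ that makes the choices of $\Pi$. It has a variable leaf because $R_n$ is finite. Any such leaf $u$ belongs to a later $R_m$, so $R_n\cup\{u\}$ is solvable and $u$ is open. As there are no facts, $u$ has infinitely many descendants in $\Pi$. One of them is therefore a variable leaf of $T'_m$. ∎

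In the presence of facts, (K) also rejects a leaf that later receives a finite proof. KJS treat (K) as fairness when arguing that $C_P\subseteq\widehat{S_P}$, and Definition 2.3 follows that use. Our counterexample and all our lower bounds use programs without facts. They do not depend on this choice.

## 3. What S-Derivations Compute at Infinity

### 3.1 Separating Proof from Production

**Theorem 3.1.** *Let $t$ be an infinite ground atom.*

1. *$t\in C_P(q)$ iff some solvable skeleton produces $t$.*
2. *$t\in S_P(q)$ iff some solvable region produces $t$ and contains an infinite skeleton.*

*Proof.* (1) The clause copies used in the first $n$ steps of an SLD-derivation form a region with at most one child per goal. The composite of the $n$ unifiers is an mgu of its equations. An infinite derivation is fair exactly when the union of these regions is a skeleton. Conversely, a solvable skeleton that produces $t$ is infinite, because $t$ is. Resolving its nodes in breadth-first order gives a fair SLD-derivation with limit $t$.

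(2) Given an S-derivation as in Definition 2.3, take the region $\bigcup_nR_n$.

Conversely, let $R$ be a region as in the statement, and list it breadth-first as $u_1,u_2,\dots$. Put $U_n=\{u_1,\dots,u_n\}$ and $T_n=\mathrm{sat}(U_n)$. If $u_{n+1}\in T_n$, then $T_{n+1}=T_n$ by Lemma 2.2. Otherwise
$$U_{n+1}\subseteq T_n\cup\{u_{n+1}\}\subseteq T_{n+1}.$$
The middle region is then solvable, and $T_n$ has no internal nodes, so $u_{n+1}$ is open. By Lemma 2.2, the transition at $u_{n+1}$ leads to $T_{n+1}$.

Each $T_n$ is finite and $R$ is infinite, so deleting repetitions leaves an infinite S-derivation. The union of its trees contains $R$, and both conditions of Definition 2.3 follow. ∎

We next prove soundness directly, without passing through SLD-resolution.

**Lemma 3.2.** *If a solvable region $R$ produces $t$, then some substitution $\rho$ of possibly infinite ground terms solves $E(R)$ and satisfies $\rho(q)=t$.*

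*Proof.* Exhaust $R$ by increasing finite regions $R_n$, and let $\rho_n$ be a ground instance of $\sigma_{R_n}$. There are countably many variables, so by compactness a subsequence of $(\rho_n)$ converges on each of them. Call the limit $\rho$. Each equation of $E(R)$ holds under almost all $\rho_n$, and hence under $\rho$. Finally, $\rho_n(q)$ converges to $t$. ∎

**Corollary 3.3** (Coinductive soundness). *$C_P(q)\subseteq S_P(q)\subseteq M_P^\omega$. If $P$ is non-overlapping, then $C_P(q)=S_P(q)$.*

*Proof.* The first inclusion is immediate from Theorem 3.1. For the second, let a solvable region $R$ produce $t$ and contain a skeleton $\Pi$. Take $\rho$ from Lemma 3.2. The $\rho$-instances of the goals of $\Pi$ include $t$, and each is the head of a ground clause instance whose body consists of such instances. So $t\in M_P^\omega$.

If a solvable region contains two children of one goal, their heads unify. For non-overlapping $P$ we therefore have $R=\Pi$. ∎

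**Example 3.4.** The program $Q_2$ is observationally productive and has no facts. Let $t=\mathtt{either(f^\omega,g^\omega)}$. The query $\mathtt{either(X,Y)}$ has two solvable skeletons, both infinite. Their union is solvable and produces $t$, so $t\in\widehat{S_{Q_2}}$.

By Lemma 3.2, any query that computes $t$ has $t$ as an instance. It is therefore $\mathtt{either}(\mathtt f^i(\mathtt X),\mathtt g^j(\mathtt Y))$, with $\mathtt X$ and $\mathtt Y$ distinct. A skeleton starting with clause 2 never binds $\mathtt Y$ to a non-variable term, and one starting with clause 3 never so binds $\mathtt X$. Hence $t\notin C_{Q_2}$.

The argument of KJS for $\widehat{S_P}\subseteq C_P$ replays the unifiers of an S-derivation as an SLD-derivation. This step fails when the unifiers come from alternative branches.

### 3.2 A Canonical S-Derivation

Suppose that $P$ has linear heads and no existential variables, and let $t$ be a ground instance of $q$. We define a region $R_t$ by matching against $t$. Give the root the *value* $t$. A child $u$ of a goal with value $a$ belongs to $R_t$ if $a$ is an instance of $H_u$. The matcher then gives ground values to the children of $u$.

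These matchers, together with that of $q$ against $t$, form a solution $\rho_t$ of $E(R_t)$. One may think of $R_t$ as the rewriting tree of the possibly infinite atom $t$.

**Theorem 3.5.** *Let $P$ have linear heads and no existential variables, and let $t$ be an infinite ground instance of $q$. Then $R_t$ is solvable, and:*

1. *$t\in C_P(q)$ iff some skeleton contained in $R_t$ produces $t$;*
2. *$t\in S_P(q)$ iff $R_t$ produces $t$ and contains an infinite skeleton.*

*Moreover, $S_P(q)$ is a $\Pi^0_2$ set, and each of its members $t$ is computed at infinity by an S-derivation that is computable from $t$.*

*Proof.* Let $h$ bound the depths of the heads. Suppose two ground atoms agree down to depth $n>h$, and one is an instance of a head. Since the head is linear, the other is also an instance. The resulting body atoms agree down to depth $n-h$.

In the value of each variable of $q$, replace the subterms at depth $N$ by a constant. This gives a finite ground instance $t_N$ of $q$. By the previous paragraph, any finite subregion $R$ of $R_t$ lies in $R_{t_N}$ once $N$ is large. Then $\rho_{t_N}$ unifies $E(R)$ in finite terms. So $R_t$ is solvable.

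Now let $R$ be any solvable region producing $t$, and take $\rho$ from Lemma 3.2. By induction on depth, $\rho$ sends each goal of $R$ to its value, and each member of $R$ lies in $R_t$. Claims 1 and 2 now follow from Theorem 3.1.

Whether a node lies in $R_t$ can be decided from a finite part of $t$. So the construction in Theorem 3.1(2), applied to $R_t$, is computable from $t$. Being an infinite instance of $q$ is a $\Pi^0_1$ condition on $t$. So is the existence of an infinite skeleton in $R_t$, by König's lemma applied to its finite initial parts. The condition that $R_t$ produces $t$ is $\Pi^0_2$ by Definition 2.1. ∎

Claim 1 asks for one skeleton with a global property. Claim 2 imposes two independent conditions on a fixed tree. The rest of the paper measures this difference.

## 4. Deciding S-Computability at Infinity

### 4.1 Plain Programs

**Definition 4.1.** A program is *plain* if its heads are linear and, in each clause, every argument of every body atom is a variable of the head.

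The programs $Q_1$ and $Q_2$ are plain, as are the usual definitions of natural numbers and of streams of natural numbers.

Let $P$ be plain and let $t$ be a ground instance of $q$. We give each argument of each goal of $R_t$ an *address*, which is a position of $t$. The $i$-th argument of the root has address $i$. Suppose $u\in R_t$ has head $p(h_1,\dots,h_k)$ and its parent has addresses $w_1,\dots,w_k$.

- A variable at position $v$ of $h_i$ gets the address $w_iv$, which it keeps in the body.
- If $v$ is a non-variable position of $h_i$, we say that $u$ *reads* $w_iv$.

A region reads whatever its members read.

**Lemma 4.2.** *Let $P$ be plain. A region $R\subseteq R_t$ produces $t$ iff, for every variable $X$ of $q$ and every position $v$ of $\rho_t(X)$, there is an occurrence $x$ of $X$ in $q$ such that $R$ reads $xv$.*

*Proof.* Let $R$ be finite, and let $L_X$ be the set of words $v$ such that $R$ reads $xv$ for some occurrence $x$ of $X$. It suffices to show that the non-variable positions of $\sigma_R(X)$ are exactly $L_X$, and that they carry the symbols of $\rho_t(X)$.

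By induction on depth, $\sigma_R$ sends an argument with address $w$ to $\sigma_R(q)|_w$. So $\sigma_R(q)$ agrees with $t$ at every position that is read. Hence $\sigma_R(X)$ agrees with $\rho_t(X)$ on $L_X$.

Conversely, every non-empty proper prefix of an address or of a read position is read. So $L_X$ is prefix-closed. Let $\tau(X)$ be the part of $\rho_t(X)$ on $L_X$, completed by fresh variables. Then $\tau(q)$ agrees with $t$ at every read position, and every address is a position of $\tau(q)$.

Extend $\tau$ by sending each clause variable with address $w$ to $\tau(q)|_w$. This is well defined because heads are linear, and it unifies $E(R)$. So $\tau(X)$ is an instance of $\sigma_R(X)$, which therefore has no non-variable positions outside $L_X$. ∎

In particular, for $q=p(X_1,\dots,X_k)$ with distinct variables, producing $t$ means reading all its positions below the root.

### 4.2 The Decision Procedure

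**Theorem 4.3.** *Fix $k\ge1$. For plain programs $P$ with predicates of arity at most $k$ and infinite rational ground atoms $t$, the problems $t\in S_P(q)$ and $t\in\widehat{S_P}$ are PSPACE-complete. Without a bound on arity, both are decidable in exponential space.*

*Proof.* **A given query.** We check that $t$ is an instance of $q$, and then test the two conditions of Theorem 3.5(2).

Every goal of $R_t$ has a value whose arguments are subterms of $t$, and there are polynomially many such atoms. Call such an atom *live* if it lies in $M_P^\omega$. The live atoms are found by a greatest fixed point computation. For each ground clause instance over these atoms whose body is live, draw edges from its head to its body atoms. Then $R_t$ contains an infinite skeleton iff a cycle is reachable from $t$.

For production, we build a nondeterministic word automaton $\mathcal A$ that accepts the positions read by $R_t$. Its main states are pairs $(a,i)$, where $a$ is an atom as above and $i$ indexes an argument. From the initial state, the letter $i$ leads to $(t,i)$. Whenever a head $p(h_1,\dots,h_l)$ matches $a$ with matcher $\theta$, we add the following paths from $(a,i)$:

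- for each non-variable position $v$ of $h_i$, a path labelled $v$ to an accepting state;
- for each variable at a position $v$ of $h_i$ that is the $j$-th argument of a body atom $B$, a path labelled $v$ to $(\theta(B),j)$.

Labels may be empty. By induction, a word $w$ leads to $(a,i)$ iff some goal of $R_t$ has value $a$ and $i$-th address $w$. So $\mathcal A$ accepts the intended language, and its size is polynomial.

Let $Y(x)$ be the set of states reached on the word $x$. Say that a set of states *covers* a subterm $s$ of $t$ if every position of $s$ is accepted from one of those states. This is an inclusion between languages of finite automata, and can be tested in polynomial space. By Lemma 4.2, $R_t$ produces $t$ iff, for each variable $X$ of $q$, the union of the $Y(x)$ over the occurrences $x$ of $X$ covers $\rho_t(X)$.

**An arbitrary query.** Identifying variables that have the same value only enlarges these unions. So we seek a finite initial part of $t$, completed by one variable for each value at its boundary.

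Guess a set $D$ of proper subterms of $t$. For each $s\in D$, guess a set $Z_s$ of states and check that it covers $s$. Put $Z=\{(s,z)\mid s\in D,\ z\in Z_s\}$. It remains to find an initial part such that all variable positions have values in $D$, and each $(s,z)\in Z$ has a *witness*: a variable position $x$ with $t|_x=s$ and $z\in Y(x)$.

We guess this part from the root down. For a pending position $x$ we store only $t|_x$, the set $Y(x)$, and the set $Z'\subseteq Z$ of pairs to be witnessed at or below $x$. Initially $Z'=Z$.

- If $Z'$ is empty, we check at once that $t|_x$ has a finite initial part with all boundary values in $D$. This is a least fixed point computation on the subterms of $t$.
- Otherwise we either make $x$ a variable position, checking that $Z'\subseteq\{t|_x\}\times Y(x)$, or we partition $Z'$ among the children of $x$.

The non-empty pending sets are disjoint, so there are at most $|Z|$ of them. The search thus takes nondeterministic polynomial space, and Savitch's theorem applies. For unbounded arity, $\mathcal A$ has exponential size and the same algorithms use exponential space.

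**Hardness.** Universality of nondeterministic finite automata over $\{1,2\}$ is PSPACE-complete [Meyer and Stockmeyer 1972]. Take such an automaton with initial state $a_0$. By adding a rejecting sink, assume that every state has a successor on each letter.

For each state $a$, write one clause with head $p_a(\mathtt{f(X_1,X_2,X_3)})$. Its body contains $p_b(\mathtt X_i)$ for each transition from $a$ to $b$ on $i$. If $a$ is accepting, it also contains $p_{a_0}(\mathtt X_3)$. The program is plain and has no facts. It is productive because arguments shrink.

Let $\mathbf f=\mathtt f(\mathbf f,\mathbf f,\mathbf f)$ and $t=p_{a_0}(\mathbf f)$. Then $R_t$ is an infinite skeleton. It reads the position $w_03w_13\cdots3w_n$ of $\mathbf f$, where $w_i\in\{1,2\}^*$, iff $w_0,\dots,w_{n-1}$ are all accepted.

If the automaton is universal, then $t\in S_P(p_{a_0}(\mathtt X))$. If it rejects $w$, no position ending in $3w3$ is read. Every query with instance $t$ has a variable with value $\mathbf f$, so Lemma 4.2 with $v=3w3$ gives $t\notin\widehat{S_P}$. ∎

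## 5. The Complexity of SLD-Computability at Infinity

In an SLD-computation, one skeleton must read everything. If a goal skips a position, another goal of the same skeleton has to read it. This obligation lets goals communicate even when unification imposes no constraint on their choices.

### 5.1 Binary Predicates

A *tile* has four colours, named north, south, east and west. A *tiling* of $\mathbb N\times\mathbb N$ places tiles so that adjacent sides have equal colours. We use the following result of Harel [1985; 1986]. Given a finite set of tiles and a member $\tau_0$, it is $\Sigma^1_1$-complete to decide whether some tiling has $\tau_0$ infinitely often in its first column. We call such a tiling *recurring*.

Define rational terms by
$$\mathbf z=\mathtt s(\mathbf z),\quad \mathbf e=\mathtt e(\mathbf z,\mathbf e),\quad \mathbf r=\mathtt r(\mathbf e,\mathbf r),\quad \mathbf g=\mathtt g(\mathbf r,\mathbf g),\quad \mathbf k=\mathtt{tick}(\mathbf k),$$
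and put $t^*=\mathtt p(\mathbf g,\mathbf k)$. Thus $\mathbf g$ is a stream of *rows*, a row is a stream of *edges*, and an edge is a stream of *slots*. All are numbered from $0$. We call $\mathbf k$ the *clock*.

**Theorem 5.1.** *For plain programs $P$ and infinite rational ground atoms $t$, the problems $t\in C_P(q)$ and $t\in C_P$ are $\Sigma^1_1$-complete. Hardness holds for $t=t^*$, for $q=\mathtt{p(G,K)}$, and for programs without facts whose predicates have arity at most two.*

*Proof.* By Theorem 3.5(1), both problems ask for a set of nodes with an arithmetical property. So they are in $\Sigma^1_1$.

For hardness, take a set of tiles with colours $0,\dots,n$. Let $P$ consist of the following clauses, for all $c<n$ and all tiles $\tau,\tau'$. In clause 6 we require $\mathrm{east}(\tau)=\mathrm{west}(\tau')$.

0. $\mathtt{on(s(Y))\gets on(Y)}$
1. $\mathtt{all(e(Y,E))\gets on(Y),\ all(E)}$
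2. $\mathtt{only}_0\mathtt{(e(Y,E))\gets on(Y)}$
3. $\mathtt{only}_{c+1}\mathtt{(e(Y,E))}\gets\mathtt{only}_c\mathtt{(E)}$
4. $\mathtt{but}_0\mathtt{(e(Y,E))\gets all(E)}$
5. $\mathtt{but}_{c+1}\mathtt{(e(Y,E))\gets on(Y)},\ \mathtt{but}_c\mathtt{(E)}$
6. $\mathtt{row}_\tau\mathtt{(r(E,R),r(E',R'))}\gets\mathtt{only}_{\mathrm{south}(\tau)}\mathtt{(E)},\ \mathtt{but}_{\mathrm{north}(\tau)}\mathtt{(E')},\ \mathtt{row}_{\tau'}\mathtt{(R,R')}$
7. $\mathtt{start}_\tau\mathtt{(R,g(R',G))}\gets\mathtt{row}_\tau\mathtt{(R,R')}$
8. $\mathtt{grid(g(R,G),K)}\gets\mathtt{start}_\tau\mathtt{(R,G),\ grid(G,K)}$
9. $\mathtt{grid(g(R,G),tick(K))}\gets\mathtt{start}_{\tau_0}\mathtt{(R,G),\ grid(G,K)}$
10. $\mathtt{floor(r(E,R))\gets all(E),\ floor(R)}$
11. $\mathtt{p(g(R,G),K)\gets floor(R)},\ \mathtt{start}_\tau\mathtt{(R,G),\ grid(G,K)}$

This program is plain and has no facts. Every rewriting step replaces an atom by smaller atoms, so it is observationally productive.

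A skeleton in $R_{t^*}$ amounts to the following choices. For each row $i$, it chooses a horizontally matching sequence of tiles $\tau_{i,0},\tau_{i,1},\dots$. For each $i\ge1$ with $\tau_{i,0}=\tau_0$, it chooses between clauses 8 and 9.

Every such skeleton reads all $\mathtt g$-, $\mathtt r$- and $\mathtt e$-symbols, and all of row $0$. Two kinds of position remain.

- Edge $j$ of row $i+1$ is the address of exactly two goals. The first is $\mathtt{but}_c$ with $c=\mathrm{north}(\tau_{i,j})$, whose subtree reads every slot except slot $c$. The second is $\mathtt{only}_{c'}$ with $c'=\mathrm{south}(\tau_{i+1,j})$, whose subtree reads slot $c'$ and no other. So the edge is read entirely iff $c=c'$.
- Each use of clause 9 reads one further symbol of the clock.

A recurring tiling therefore gives a skeleton that reads everything, by using clause 9 whenever possible. By Lemma 4.2, we then have $t^*\in C_P(\mathtt{p(G,K)})\subseteq C_P$.

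Conversely, suppose $t^*\in C_P(q)$ for some query $q$, and take a skeleton in $R_{t^*}$ that produces $t^*$. The stream of rows in $q$ ends in a variable $G$, say after $m$ rows. The clock in $q$ ends in a variable $K$. The positions at which $t^*$ has the subterm $\mathbf g$ all lie on one branch, and the same holds for $\mathbf k$. So $G$ and $K$ each occur only once in $q$.

By Lemma 4.2, the skeleton reads rows $m,m+1,\dots$ entirely, and reads infinitely many symbols of the clock. Its tiles in these rows therefore match vertically, and infinitely many of the rows begin with $\tau_0$. Discarding the first $m$ rows leaves a recurring tiling. ∎

**Corollary 5.2.** *No recursively enumerable proof system derives exactly the true statements "$t^*\in C_P$" for plain $P$. Moreover, there is a plain $P$ with $t^*\in C_P$ such that a computable S-derivation computes $t^*$ at infinity, but no computable SLD-derivation does.*

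*Proof.* A $\Sigma^1_1$-complete set is not arithmetical, which gives the first claim. The existence of a query and a computable fair SLD-derivation with limit $t^*$ is an arithmetical property of $P$. It must therefore fail for some tiling program with $t^*\in C_P$. Corollary 3.3 and Theorem 3.5 supply the computable S-derivation. ∎

### 5.2 Unary Predicates

With unary predicates, a goal follows only one position of $t$. However, several goals can have the same predicate and address, and they may choose different clauses. Their number acts as a counter.

ACKERMANN is the class of problems decidable in time $F_\omega(g(n))$, where $F_\omega$ is the Ackermann function and $g$ is primitive recursive. Completeness refers to primitive recursive reductions [Schmitz 2016]. We need two known facts.

**(A)** Order a disjoint union of $r$ copies of $\mathbb N^d$ componentwise within each copy. A sequence is *bad* if no member is greater than or equal to an earlier one. Bad sequences are finite by Dickson's lemma. If the entries of the $i$-th member are at most $K^in$ for all $i$, the length is at most $F_\omega(g(r+d+K+n))$, for a fixed primitive recursive $g$ [Figueira et al. 2011; Schmitz 2016].

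**(B)** A *reset machine* has finitely many control states and counters over $\mathbb N$. Each transition increments a counter, decrements a positive counter, or resets a counter to zero. It is Ackermann-hard to decide whether there is an infinite run from a given control state with all counters zero [Schnoebelen 2010].

**Theorem 5.3.** *For plain programs $P$ with unary predicates, queries $q$, and infinite rational ground atoms $t$, the problem $t\in C_P(q)$ is Ackermann-complete. Hardness holds for programs without facts.*

*Proof.* **Upper bound.** We check that $t$ is an instance of $q$, and then flatten the heads. Suppose a clause has head $p(f(h_1,\dots,h_n))$ with $h_i$ not a variable. Replace $h_i$ by a new variable $Y$ and add $p'(Y)$ to the body, where $p'$ is new. Move the body atoms on variables of $h_i$ to a new clause with head $p'(h_i)$. The skeletons in $R_t$ before and after this change correspond, and read the same positions.

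We may thus assume that every head is $p(X)$ or $p(f(X_1,\dots,X_n))$. By observational productivity, the calls made by clauses of the first kind contain no cycle.

For a subterm $s$ of $t$, a *proof of $p$ at $s$* is a skeleton in $R_{p(s)}$ for the query $p(X)$. One exists iff $p(s)$ is live, which we can decide as in Theorem 4.3. A *state* is a pair $(s,m)$, where $m$ is a finite multiset of predicates that have proofs at $s$. It is *good* if we can choose a proof for each element of $m$ so that these proofs together read all of $s$. We write $(s,m)\le(s,m')$ when $m\subseteq m'$.

Starting from the root, resolve by matching clauses all goals whose addresses are non-variable positions of $q$. The number of ways to do so is elementary in the input size. The remaining goals sit at occurrences of variables of $q$. Let $m_X$ collect their predicates over all occurrences of $X$. By Theorem 3.5(1) and Lemma 4.2, $t\in C_P(q)$ iff, for one of these ways, every $(\rho_t(X),m_X)$ is a good state. So it suffices to decide goodness.

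Let $s=f(s_1,\dots,s_n)$. A *move* from $(s,m)$ resolves each element of $m$ by a matching clause, and continues with each resulting goal whose address is still the root of $s$. The goals left at the $i$-th child form a multiset $m_i$. We require that at least one of the clauses used reads the root of $s$, and that all *successors* $(s_i,m_i)$ are states. By the absence of cycles, there are finitely many moves, and $|m_i|\le K|m|$ for some $K$ exponential in the size of $P$.

Call a set of states *closed* if each member has a move with all successors in the set. We make three observations.

1. The good states form a closed set. Cutting the chosen proofs at the children of $s$ gives the required move.
2. Every member of a closed set is good. Iterating the moves makes one move at each position of $s$. The clauses chosen form proofs, and every position is read.
3. If $(s,m)\le(s,m')$, every move from $(s,m)$ extends to a move from $(s,m')$ with greater or equal successors. It suffices to resolve the extra elements as in any of their proofs.

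A *certificate* is a finite tree of states of the following form. A node that is greater than or equal to a proper ancestor is a leaf. Every other node is *expanded*, meaning that its children are the successors of some move.

A good state is the root of a certificate, by observation 1 and the lemmas of Dickson and König. Conversely, by observation 3, the states that are greater than or equal to some expanded node of a certificate form a closed set. Its root is then good by observation 2.

The expanded nodes on a branch form a bad sequence, so (A) bounds the depth of certificates. Exhaustive search therefore decides goodness in ACKERMANN.

**Lower bound.** Take a reset machine with counters $1,\dots,d$, transitions $\delta_1,\dots,\delta_n$, and initial state $a_0$. We may assume that some transition is an increment. Write $F$ for $\mathtt f(\mathtt X_1,\dots,\mathtt X_n,\mathtt Y_1,\dots,\mathtt Y_d)$. The program has a predicate for each control state and a predicate $c_i$ for each counter. Its clauses are as follows.

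- $\mathtt{on(s(Y))\gets on(Y)}$.
- $\mathtt{full}(F)\gets\mathtt{full}(\mathtt X_1),\dots,\mathtt{full}(\mathtt X_n),\mathtt{on}(\mathtt Y_1),\dots,\mathtt{on}(\mathtt Y_d)$.
- *Spend:* $c_i(F)\gets\mathtt{on}(\mathtt Y_i)$.
- *Keep:* the head is $c_i(F)$, and the body contains $c_i(\mathtt X_j)$ for every $j$ such that $\delta_j$ does not reset $i$.
- *Step*, for each $\delta_j$ leading from $a$ to $b$: the head is $a(F)$. The body contains $b(\mathtt X_j)$, all $\mathtt{full}(\mathtt X_l)$ with $l\ne j$, and all $\mathtt{on}(\mathtt Y_i)$ such that $\delta_j$ does not decrement $i$. If $\delta_j$ increments $i$, it also contains $c_i(\mathtt X_j)$.

The program is plain and has no facts. It is productive because arguments shrink. Let $\mathbf f=\mathtt f(\mathbf f,\dots,\mathbf f,\mathbf z,\dots,\mathbf z)$, and call its last $d$ children *slots*. We claim that $a_0(\mathbf f)\in C_P(a_0(\mathtt X))$ iff the machine has an infinite run.

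Suppose $\delta_{j_0}\delta_{j_1}\cdots$ is a run. Apply the corresponding step clauses along the path $j_0j_1\cdots$ of $\mathbf f$. At each decrement of $i$, spend one $c_i$-goal. Keep all other counter goals, on and off the path. By induction, the number of $c_i$-goals at each point of the path equals the value of counter $i$, so a goal is available when needed. The step clauses read the path, the $\mathtt{full}$-goals read the subtrees beside it, and the $\mathtt{on}$-goals read all its slots.

Conversely, suppose a skeleton reads all of $\mathbf f$. Its step clauses follow an infinite path $j_0j_1\cdots$, and the corresponding transitions have matching control states. No $\mathtt{full}$-goal has its address on this path. Let $N_i(l)$ count the $c_i$-goals at the $l$-th position of the path.

If $\delta_{j_l}$ decrements $i$, slot $i$ at that position can be read only by spending a $c_i$-goal. Hence $N_i(l)\ge1$ and $N_i(l+1)\le N_i(l)-1$. An increment of $i$ gives $N_i(l+1)\le N_i(l)+1$, and a reset of $i$ gives $N_i(l+1)=0$. Any other transition gives $N_i(l+1)\le N_i(l)$.

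Since $N_i(0)=0$, induction shows that the first $l$ transitions can be executed, and leave counter $i$ with value at least $N_i(l)$. So the machine has an infinite run. The claim and (B) give hardness. ∎

Enumerating queries shows that $t\in C_P$ is semi-decidable in this case, which completes the table of Section 1.3.

## 6. Conclusions, Related Work, and Future Work

S-derivations let the branches that build an answer differ from those that prove it. This is sound, and it computes atoms that SLD-resolution cannot. For rational atoms of plain programs, it also replaces a highly undecidable search for one proof by a test on a finite automaton.

Rewriting trees and their transitions are due to Johann et al. [2015], and S-computations at infinity to KJS. Example 3.4 concerns only the coinductive part of the latter paper. Fu and Komendantskaya [2017] compare SLD-resolution with a version of S-resolution on lists of goals, and obtain an equivalence under productivity and non-overlap. The second part of Corollary 3.3 is an analogue for limits of tree derivations. Lists of goals retain no alternative branches, so they do not show the effect studied here.

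Loop detection [Gupta et al. 2007] certifies membership in the greatest complete Herbrand model, and is complete for regular proofs [Dagnino et al. 2020]. Li [2017] combines it with S-resolution on lists. Komendantskaya and Li [2017] obtain a method that is sound for SLD-computations at infinity, for observationally productive programs without existential variables. Plain programs meet these hypotheses, so Corollary 5.2 shows that no sound effective extension of that method is complete on rational atoms.

Devienne et al. [1993] prove that halting is undecidable for a single recursive clause, using repeated variables in the head and the query. Theorem 5.1 needs neither. Finkel [2003] shows that two-tape Büchi automata accept $\Sigma^1_1$-complete sets. There the complexity comes from varying the infinite input, whereas our input atom is fixed and rational. The certificates in Theorem 5.3 adapt the finite-tree method for well-structured systems and monotonic games [Finkel and Schnoebelen 2001; Abdulla et al. 2008].

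Two questions remain open. We do not know whether $t\in C_P$ is decidable for rational atoms of plain programs with unary predicates, when the query may be chosen freely. We have also studied only the union over all markings of predicates. A fixed mixed inductive-coinductive marking constrains the skeleton further, and its effect on Theorem 4.3 remains to be determined.
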